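# The complexity of selecting a marker panel for the partial area under the ROC curve in latent class models

Claude

*Autonomous unpublished manuscript*

## Abstract

**Background:** Markers for a screening test are often ranked one at a time by the partial area under the ROC curve (pAUC), and the leading ones are then combined. This can miss a nearly perfect panel. Latent subtypes add to the difficulty, because they make markers dependent within the cases or the controls.

**Results:** We consider finite-valued markers with given distributions that are independent within each of a fixed number $m\ge2$ of latent classes. Put $\theta=2(m-1)/(m+2)$. A deterministic algorithm produces one list of panels in time $\exp\{\varepsilon^{-\theta}\log^{O(1)}(1/(\alpha\varepsilon))\}$ times a polynomial in the input length. Every panel is matched by a listed panel of no greater cost, whose optimal ROC curve is within $\varepsilon$ of its own at every false positive rate of at least $\alpha$. Under the exponential time hypothesis, the exponent $\theta$ is optimal for pAUC maximization. This holds for every $m$ and every fixed range of false positive rates whose upper end is below 1.

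**Conclusions:** In this model, selection to any fixed accuracy takes polynomial time, however large the panel. The exponent of the accuracy rises from $1/2$ for conditionally independent markers towards 2 as subtypes are added. It equals the exponent for approximating zonoids by zonotopes.

## Background

A screening test is judged by its true positive rate (TPR) at small false positive rates (FPR), and the pAUC summarizes this part of the ROC curve. Komori and Eguchi [1] seek a procedure that follows this criterion from the selection of markers to their combination. They filter markers by their individual pAUC, following Pepe et al. [2], and combine the survivors by boosting. For a given panel, the best combination is the likelihood ratio [3,4]. The remaining question is which panel to measure.

Elashoff et al. [5] and Cover [6] show that the best individual markers need not form the best panel, even under conditional independence. Without assumptions on the dependence, the error rates of panels can have any ordering compatible with inclusion [7]. Krause and Guestrin [8] prove that exact selection for the value of information is PP-hard in naive Bayes models.

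The closest positive result known to us is due to Chen et al. [9]. For markers independent given disease status, they show that the full AUC is submodular, so greedy selection gives a $1-1/e$ approximation. This property fails in the presence of subtypes. Li and Deshpande [10] and Li and Yuan [11] give additive approximation schemes for the expected utility of sums of independent nonnegative variables. Feng et al. [12] compress likelihood ratios to evaluate the total variation between two given product distributions. These results do not determine the computational cost of approaching the best pAUC.

In this paper, we determine that cost for latent class models, up to logarithmic factors in the exponent. The upper bound combines the approximation theory of zonoids [13-15] with two estimates. First, the error of compressing a panel can be charged to the information that it contributes. Second, the contributions of all parts of a panel have a small sum, even at very low FPR. The lower bound encodes satisfiability in small perturbations of the marker distributions.

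The Methods section gives the model, the algorithm and the theorems. The Results and Discussion section compares the algorithm with filtering and greedy selection. Complete proofs follow the Conclusions.

## Methods

### ROC curve and pAUC of a panel

Each subject belongs to one of $m$ latent classes. Marker $i\in\{1,\dots,p\}$ takes finitely many values, has cost $w_i\ge0$, and has distribution $P_{i,z}$ in class $z$. All inputs are rational. The markers are independent given the class.

A *panel* is a set $S$ of markers. It has cost $w(S)=\sum_{i\in S}w_i$ and class distributions $P_{S,z}=\bigotimes_{i\in S}P_{i,z}$. Let the probability vectors $a$ and $b$ give the class frequencies among controls and cases, so that their distributions are
$$g_0=\sum_z a_zP_{S,z},\qquad g_1=\sum_z b_zP_{S,z}.$$
By the Neyman-Pearson lemma, the optimal ROC curve, with ties randomized, is
$$\mathrm{ROC}_S(u)=\min_{t\ge0}\Big\{tu+\sum_x\big(g_1(x)-tg_0(x)\big)_+\Big\}.\tag{1}$$
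We write $\mathrm{pAUC}(S)=\int_{\alpha_1}^{\alpha_2}\mathrm{ROC}_S(u)\,du$.

Throughout, $m$ is fixed and $\theta=2(m-1)/(m+2)$. Constants $C$ and the degrees of polynomials may depend on $m$.

### Experiments and gains

An *experiment* $E$ is a finite family of vectors $v(x)\in\mathbb R_+^m$ with sum $\mathbf 1=(1,\dots,1)$. Here $v_z(x)$ is the probability of outcome $x$ in class $z$. It acts on continuous, positively homogeneous functions on $\mathbb R^m$ by
$$(E\varphi)(c)=\sum_x\varphi(c\circ v(x)),$$
where $\circ$ is the coordinatewise product.

These operators are positive, commute, and fix the functions $\|c\|_1$ and $\|c_+\|_1$. The identity $I$ is the uninformative experiment, and convex combinations of experiments are experiments. If $E_i$ is the experiment of marker $i$, a panel has experiment $E_S=\prod_{i\in S}E_i$.

Let $\psi(c)=|\langle c,\mathbf 1\rangle|$, and define
$$\Delta(E,F)=\sup_{c\ne0}\frac{|E\psi(c)-F\psi(c)|}{\|c\|_1},\qquad 
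\Delta_\alpha(E,F)=\sup_{c\ne0}\frac{|E\psi(c)-F\psi(c)|}{\|c_+\|_1+\alpha\|c\|_1}.$$
The first is the classical distance for testing problems [16]. We have $\Delta\le1$ and $\Delta_\alpha\le\Delta/\alpha$. Neither distance increases when both experiments are multiplied by a third, so both are subadditive over products.

The sum in Equation (1) equals $\{E_S\psi(b-ta)+1-t\}/2$, and the minimizer satisfies $t\le1/u$. Hence
$$|\mathrm{ROC}_S(u)-\mathrm{ROC}_{S'}(u)|\le2\Delta_\alpha(E_S,E_{S'})\qquad(u\ge\alpha).\tag{2}$$

For a finite set $\Xi\subset[-1,1]$ specified in Additional file 1, the *gain* of $E$ is
$$\Gamma_E(c)=\sum_{\xi\in\Xi}(E\psi-\psi)(c-\xi|c|),$$
where $|c|$ is taken coordinatewise. Each term is nonnegative and affine in $E$. It is the value of observing $E$ at a shifted decision threshold.

### Selection algorithm

The algorithm uses a finite family of functions called *templates*. An experiment $E$ is *attached* to a template that approximates $E\psi$ up to a small multiple of $\Gamma_E$ and a negligible remainder.

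1. For every partition of the classes into blocks, and each of a constant number of scales:

   (a) Call a marker *weak* if it barely distinguishes classes within the blocks, and *strong* otherwise.

   (b) Merge panels of strong markers in pairs, keeping the cheapest union attached to each template.

   (c) For each template, solve and round a linear program to obtain a panel of weak markers.

   (d) List all unions of a panel from (b) and a panel from (c).

2. Output the combined list.

The precise definitions are in Additional file 1.

### Accuracy and optimality of the algorithm

**Theorem 1.** *Fix $m\ge2$. Given the markers and $\varepsilon,\alpha\in(0,1/2)$, put*
$$Q=\exp\{C\varepsilon^{-\theta}\log^C(1/(\alpha\varepsilon))\}.$$
*A list of at most $Q$ panels can be computed deterministically, in time $Q$ times a polynomial in the input length, with the following property. For every panel $S$ there is a listed panel $S'$ with $w(S')\le w(S)$ and*
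$$|\mathrm{ROC}_{S'}(u)-\mathrm{ROC}_S(u)|\le\varepsilon$$
*for all $u\in[\alpha,1]$ and all class frequencies $a,b$.*

**Corollary 1.** *Given also $a,b$, a budget and $0\le\alpha_1<\alpha_2\le1$, one can find an affordable panel whose pAUC is within $\varepsilon(\alpha_2-\alpha_1)$ of the maximum over affordable panels. The time is $\exp\{C\varepsilon^{-\theta}\log^C(1/(\alpha_2\varepsilon))\}$ times a polynomial in the input length.*

The distributions may be estimated when the classes of the training subjects are observed.

**Corollary 2.** *Suppose that each marker takes at most $r$ values, that $a,b$ are known, and that $n$ subjects are sampled from each class. Apply Corollary 1 to the empirical marginal distributions, with unit costs and budget $k$. With probability at least $1-\beta$, the fitted likelihood ratio of the selected panel has true pAUC at least*
$$\max_{|S|\le k}\mathrm{pAUC}(S)-\varepsilon(\alpha_2-\alpha_1)-4\sqrt{\frac{k\{r\log(n+1)+\log(mp/\beta)\}}{2n}}.$$

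These three statements are proved in Additional file 2.

The exponential time hypothesis (ETH) asserts that 3-SAT requires time exponential in the number of variables [17].

**Theorem 2.** *Assume ETH. Fix $m\ge2$ and $0\le\alpha_1<\alpha_2<1$. There is a constant $C'$ such that no deterministic algorithm achieves the guarantee of Corollary 1 in time*
$$\exp\{\varepsilon^{-\theta}/\log^{C'}(1/\varepsilon)\}$$
*times a polynomial in the input length. This holds even with unit costs, one control class and $m-1$ equally frequent case subtypes.*

The proof is in Additional file 3.

## Results and Discussion

### Comparison with pAUC-based filtering

Take $m=2$, the FPR range $[0,0.1]$, and $k$ binary markers of each of two types.

- The first type is positive with probability $k^{-5/6}$ in cases and never in controls.
- The second is positive with probability $1/2+k^{-2/3}$ in cases and $1/2$ in controls.

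Their individual pAUCs exceed chance by $0.095k^{-5/6}$ and $0.01k^{-2/3}$. For large $k$, a filter that keeps $k$ markers therefore keeps the second type. That panel has total variation $O(k^{-1/6})$ between cases and controls, so its ROC curve tends to the diagonal. The discarded panel has TPR tending to 1 at FPR zero. No method of combination can recover this loss.

### Comparison with greedy selection

Take one control class and two equally frequent case subtypes. Consider markers that are fair coins in controls, always 0 in one subtype, and always 1 in the other. Each is useless alone, while $k$ of them give TPR 1 at FPR $2^{1-k}$. Thus the submodularity used in [9] already fails for $m=3$. Theorem 1 covers both examples.

### Effect of subtypes and of low FPR

| Number of classes $m$ | 2 | 3 | 4 | 6 | 10 |
|---|---|---|---|---|---|
| Exponent $\theta$ | 1/2 | 4/5 | 1 | 5/4 | 3/2 |

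Under ETH, each extra subtype makes selection strictly harder. The exponent nevertheless stays below 2, whereas a grid of mesh $\varepsilon$ on the posterior probabilities has order $\varepsilon^{-(m-1)}$ cells.

Obtaining ROC accuracy at FPR $\alpha$ from an additive bound on the Bayes error would require replacing $\varepsilon$ by $\alpha\varepsilon$. In Theorem 1, $\alpha$ enters the exponent only through its logarithm.

### Limitations

The constants are large and grow with $m$, so the algorithm is not proposed as practical software. Estimation of unobserved subtypes is not addressed. Theorem 2 uses markers whose number of values grows polynomially in $1/\varepsilon$, and it does not cover $\alpha_2=1$.

## Conclusions

For finite-valued markers that are independent within a fixed number of latent classes, the best pAUC can be approached to any fixed accuracy in polynomial time. One list serves all budgets, all class frequencies and all FPRs above a chosen level. Under ETH, the exponent $2(m-1)/(m+2)$ cannot be lowered for any fixed FPR range ending below 1.

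When the two classes are simply cases and controls, the logarithm of the score in Corollary 2 is additive in the markers. In that model, selection and combination together yield a nearly optimal score of the interpretable form sought in [1].

## Additional material

### Additional file 1: Details of the selection algorithm

Put $\zeta=\alpha\varepsilon$. We may assume that $\varepsilon$ is below a constant depending on $m$. It suffices to obtain error $C\varepsilon$ and then rescale $\varepsilon$.

#### Rounding

Write $v(x)=\mu(x)q(x)$ with $q(x)$ in the unit simplex. This represents an experiment by a measure $\mu$ of mass $m$, with $E\varphi(c)=\int\varphi(c\circ q)\,d\mu$.

Each $q$ is a convex combination of at most $m$ points of the simplex whose coordinates are multiples of $1/M$ and lie within $1/M$ of those of $q$. Splitting the atoms in this way gives an experiment within $\Delta$-distance $m/M$.

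Given a large integer $L$, let $\widehat E$ denote a rounding to the grid with $M=2mL^2$ such that $\Delta(E,\widehat E)\le L^{-2}$. For a product of $n$ experiments, it is computed in time polynomial in $n$, $L$ and the input length. We round after each factor on a grid $n$ times finer, and then round once more.

#### Templates

Let $\ell=\log L$ and $1/L\le\delta<1$. Let $\Xi$ consist of 0 and the numbers $\pm(1+1/(16m))^{-j}$, $j=0,1,\dots$, ending with the first pair of size at most $L^{-2}/4$. Then $|\Xi|\le C\ell$. Comparing lengths with the gaps of $\Xi$ gives the following property.

**(K)** The set $\Xi$ meets every closed subinterval of $[-1,1]$ that has an endpoint $\rho$ and length at least $\max\{|\rho|/(16m),L^{-2}/4\}$.

Put $T=\lceil C\ell^{m+1}\rceil$ and $N=\lceil C(T/\delta)^\theta\rceil$. A template is a function
$$\varphi(c)=\sum_{i=1}^{T}\max\Big\{|\langle c,u_{i0}\rangle|,\ \sum_{j=1}^N|\langle c,u_{ij}\rangle|\Big\},$$
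whose vectors lie on the grid of spacing $1/(L^2TN)$ in $[-1,1]^m$. There are at most $\exp(C\delta^{-\theta}\ell^C)$ templates.

Fix a rational $L^{-2}$-net of the sphere $\|c\|_1=1$, of size polynomial in $L$. We say that $E$ is attached to $\varphi$ if
$$|E\psi(c)-\varphi(c)|\le\delta\Gamma_E(c)+1/L\tag{3}$$
on this net. These are linear inequalities in $E$.

#### Scales

For an experiment with distributions $P_z$, define
$$H(z,y)=\frac14\sum_x\frac{(P_z(x)-P_y(x))^2}{P_z(x)+P_y(x)}.$$
We write $H_i$ for this quantity for $E_i$. It satisfies $H\le1$ and
$$H(z,y)\le1-\sum_x\sqrt{P_zP_y}=\frac12\sum_x\big(\sqrt{P_z}-\sqrt{P_y}\big)^2\le2H(z,y).\tag{4}$$

Given a scale $R\ge1/\zeta$, put
$$W=m^2R+1,\qquad \tau_0=\zeta^5/W,\qquad K=\lceil2W/\tau_0\rceil.$$
Let $N_0$ be $m^2+1$ plus the number of points of the rounding grid for $L=K^3$. Put
$$\tau=\zeta\tau_0/(2N_0),\qquad K'=\lceil W/\tau\rceil.$$
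There is an integer constant $C_1$ with $8R+N_0+K'\le R^{C_1}$. The scales tried are $R_0,\dots,R_{m^2}$, where $R_0=\lceil1/\zeta\rceil$ and $R_{j+1}=R_j^{C_1}$. All parameters are therefore polynomially bounded in $1/\zeta$.

Given a partition of the classes, put
$$h_i=\tau/p+\sum_{z,y\text{ in the same block}}H_i(z,y).$$
Marker $i$ is weak if $h_i\le\tau$, and strong otherwise.

#### Strong markers

Use $L=(K')^3$ and $\delta=\varepsilon/\lceil\ell\rceil^4$. Number the strong markers consecutively. For each interval of indices, the list of level 0 consists of the empty panel and the singletons in that interval.

To form its list of level $j$, split the interval in every way into two intervals, possibly empty. Take all unions $P$ of one panel from each of their lists of level $j-1$. For each template, keep the cheapest union for which $\widehat E_P$ is attached to it. Return the list of level $\lceil\log_2K'\rceil$ for the whole range.

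#### Weak markers

Use $L=K^3$ and $\delta=\varepsilon/\lceil\ell\rceil^4$. Let $D$ be the experiment that reveals only the block of the class, so that $D^2=D$. For each weak marker put $n_i=\lfloor\tau_0/h_i\rfloor$, and define
$$F(x)=D+\frac1K\sum_{i\text{ weak}}\frac{x_i}{n_i}\big(DE_i^{n_i}-D\big).$$
Since $1/n_i\le2h_i/\tau_0$, this is an experiment whenever $x\ge0$ and $\sum x_ih_i\le W$.

Define $\widehat F(x)$ by rounding $D$ and each $DE_i^{n_i}$ separately. This takes polynomial time because $n_i\le p/\tau$. The result is affine in $x$ and within $L^{-2}$ of $F(x)$.

For each template $\varphi$, minimize $\sum w_ix_i$ subject to:

- $0\le x_i\le1$ and $\sum x_ih_i\le W$;
- $\sum x_iH_i(z,y)\ge R+N_0$ whenever $z,y$ lie in different blocks;
- $\widehat F(x)$ is attached to $\varphi$.

If this linear program is feasible, compute an optimal vertex and return $\{i:x_i=1\}$.

The number of templates gives the bounds on time and list size in Theorem 1.

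### Additional file 2: Proof of Theorem 1 and Corollaries 1 and 2

We use the following zonoid approximation theorem.

**(Z)** Let $h(c)=\int|\langle c,q\rangle|\,d\lambda(q)$ for a finitely supported positive measure on $\mathbb R^m$, and let $0<\gamma<1$. There are at most $C\gamma^{-\theta}$ vectors $u_j$ such that $(1-\gamma)h(c)\le\sum_j|\langle c,u_j\rangle|\le h(c)$ for all $c$.

This is Theorem 1 of Siegel [15], which completes the work of Matoušek [14]. It is stated there with additive error on the sphere. The form above follows by choosing coordinates on the span of $\lambda$ in which $h$ is comparable to the Euclidean norm.

#### Compression relative to the gain

**Lemma 1.** *Every experiment is attached to a template.*

*Proof.* Rounding changes $E\psi$ and $\Gamma_E$ by $O(\ell L^{-2})$ on the unit sphere. We may therefore assume that the measure $\mu$ lies on the rounding grid, provided that our other additive errors are $O(L^{-2})$.

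Divide the grid into $O(\ell^m)$ boxes, in each of which every coordinate either vanishes or varies by a factor of at most 2. We split each box into layers, using a sensitivity bound as in [18].

Let $\nu$ be the part of $\mu$ remaining in a box, with mass $M$. Take an Auerbach basis $e_1,\dots,e_r$, with $r\le m$, for the norm $\int|\langle e,q\rangle|\,d\nu$ on the span of the support. Thus each $e_j$ has norm 1, and the coordinates of any vector are bounded by its norm. The next layer $\lambda$ is the restriction of $\nu$ to the set where $\sum_j|\langle e_j,q\rangle|\le2m/M$. By Markov's inequality it has mass at least $M/2$, and
$$|\langle e,q\rangle|\le\frac{2m}{M}\int|\langle e,q'\rangle|\,d\nu(q')\qquad(e\in\mathbb R^m,\ q\in\operatorname{supp}\lambda).\tag{5}$$
After $O(\ell)$ layers per box, the total remaining mass is at most $L^{-2}$, and we discard it. There are at most $T$ layers.

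For a layer, put $h_\lambda(c)=\int|\langle c,q\rangle|\,d\lambda$ and $u_0=\int q\,d\lambda$. Apply (Z) and set
$$\varphi_\lambda(c)=\max\Big\{|\langle c,u_0\rangle|,\ \sum_{j\ge1}|\langle c,u_j\rangle|\Big\}.$$
Then $0\le h_\lambda-\varphi_\lambda\le\gamma h_\lambda$. The difference is zero unless $\langle c,q\rangle$ takes both signs on the layer. We claim that in this case, for $\|c\|_1=1$,
$$h_\lambda(c)\le C\{\Gamma_E(c)+L^{-2}\}.\tag{6}$$

Put $\rho=\langle c,\mathbf 1\rangle$, $s(q)=\langle|c|,q\rangle$ and $y(q)=\langle c,q\rangle-\rho s(q)$. Let $A=\int|y|\,d\nu$ and $B=\int s\,d\nu\le1$. Some $q$ in the layer has $\rho\langle c,q\rangle\le0$. For this point,
$$|y(q)|\ge|\rho|s(q)\ge|\rho|B/(2M),$$
because $s$ varies by a factor of at most 2 in the box. Equation (5) gives $|\rho|B\le4mA$. Therefore $h_\lambda(c)\le A+|\rho|B\le(1+4m)A$, which proves (6) if $A\le L^{-2}$.

Otherwise, replacing $c$ by $-c$ if necessary, assume $\int y_+\,d\nu\ge A/2$. Since $y\le(1-\rho)s$, the interval $[\rho,\rho+A/(4B)]$ lies in $[-1,1]$. By (K) it contains some $\xi\in\Xi$. As $\rho-\xi\le0$,
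$$(E\psi-\psi)(c-\xi|c|)=2\int\big(y-(\xi-\rho)s\big)_+d\mu\ge2(A/2-A/4).$$
Thus $\Gamma_E(c)\ge A/2$, and (6) follows.

Take $\gamma=\delta/(CT)$ and sum over the layers. Evaluating (Z) at the coordinate vectors shows that all $u_j$ lie in $[-1,1]^m$. Rounding them to the template grid adds error at most $L^{-2}$. This proves (3). ∎

#### The sum of the marginal contributions

The next proof hides a simulated observation among real ones. This idea comes from the work of Le Cam [19] and Mammen [20] on additional observations. Here the observations have different distributions, and the negative weights may be far larger than the positive ones.

**Lemma 2.** *Let $E=E_1\cdots E_r$ be any product of $r\le L$ experiments, and let $E_{-j}$ omit the $j$-th factor. Then*
$$\sum_j(E\psi-E_{-j}\psi)(c)\le C\ell\|c_+\|_1+CL^{-2}\|c\|_1.$$

*Proof.* Let $P_z=\bigotimes_jP_{j,z}$ be the distributions of $E$. Let $f$ be the indicator of $\{x:\sum_zc_zP_z(x)>0\}$. Since $\sum_zc_z\mathbb E_zf\ge0$,
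$$\sum_z|c_z|\,\mathbb E_zf\le2\|c_+\|_1.\tag{7}$$
For any $[0,1]$-valued function $f_j$ that does not depend on $x_j$, the identity $|t|=2t_+-t$ gives
$$(E\psi-E_{-j}\psi)(c)\le2\sum_zc_z\mathbb E_z(f-f_j).\tag{8}$$

Call $z$ *near* $y$ if $\sum_jH_j(z,y)\le6\ell$. Define the subprobability distributions
$$P'_{j,y}=\min\Big\{P_{j,y},\ 2\min_{z\text{ near }y}P_{j,z}\Big\}.$$
Choose a uniformly random subset $J$ of the indices. Let $\hat y$ be the maximum likelihood class computed from the coordinates outside $J$. For $j\in J$ take
$$f_j(x)=\sum_{x_j'}P'_{j,\hat y}(x_j')f(x_j',x_{-j}).$$
We bound $D_{zy}=\sum_{j\in J}\mathbb E_z[1\{\hat y=y\}(f-f_j)]$.

Suppose that $z$ is not near $y$. We have $P_z(\hat y=y)\le\prod_{j\notin J}\sum_x\sqrt{P_{j,z}P_{j,y}}$. By (4), its average over $J$ is at most $\prod_j(1-H_j(z,y)/2)\le L^{-3}$. Hence the average of $|D_{zy}|$ is at most $L^{-2}$.

Suppose that $z$ is near $y$. Put $Y_j=P'_{j,y}(X_j)/P_{j,z}(X_j)-1\in[-1,1]$ and $Y=\sum_{j\in J}Y_j$. Since $P'_{j,y}\le2P_{j,z}$, a change of measure gives
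$$D_{zy}=-\mathbb E_z[1\{\hat y=y\}fY].$$
Let $\eta_j=\sum_{z'\text{ near }y}H_j(z',y)$, so that $\sum_j\eta_j\le6m\ell$. The inequality $(s-2t)_+\le12(\sqrt s-\sqrt t)^2$ shows that the missing mass of $P'_{j,y}$ is at most $C\eta_j$. Also,
$$\frac{(P'_{j,y}-P_{j,z})^2}{P_{j,z}}\le12(P_{j,y}-P'_{j,y})+12\big(\sqrt{P_{j,y}}-\sqrt{P_{j,z}}\big)^2.$$
Thus $|\mathbb E_zY_j|+\mathbb E_zY_j^2\le C\eta_j$. By independence and $e^t\le1+t+t^2$ on $[-1,1]$, we get $\mathbb E_ze^{|Y|}\le2e^{C\ell}$. For a larger constant $C_2$, it follows that $\mathbb E_z(|Y|-C_2\ell)_+\le L^{-2}$. Therefore
$$|D_{zy}|\le C_2\ell\,\mathbb E_zf+L^{-2}.$$

Sum (8) over $j\in J$, average over $J$, and use (7). Each index lies in $J$ with probability $1/2$, so the lemma follows. ∎

**Lemma 3.** *Let $r\le L$. For each $j\le r$, suppose that $E_j$ and $F_j$ are within $\Delta$-distance $L^{-2}$ of experiments attached to a common template. Then*
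$$\Delta_\alpha\Big(\prod_jE_j,\prod_jF_j\Big)\le C\delta\ell^3+\frac{Cr}{\alpha L}.$$

*Proof.* The function $E\psi$ is 1-Lipschitz. The gain is $C\ell$-Lipschitz in $c$ and, on the unit sphere, in the experiment. Hence (3) gives, for every $c$,
$$|E_j\psi(c)-F_j\psi(c)|\le\delta\{\Gamma_{E_j}(c)+\Gamma_{F_j}(c)\}+C\|c\|_1/L.$$
Put $M_j=(1-t)E_j+tF_j$, $M=\prod_jM_j$ and $M_{-j}=\prod_{i\ne j}M_i$. Then
$$\frac d{dt}M\psi=\sum_jM_{-j}(F_j-E_j)\psi,\qquad \Gamma_{E_j}+\Gamma_{F_j}\le\frac{\Gamma_{M_j}}{\min(t,1-t)}.$$
The map $c\mapsto c-\xi|c|$ commutes with multiplication by nonnegative vectors, and it at most doubles $\|c_+\|_1$ and $\|c\|_1$. Lemma 2 therefore gives
$$\sum_j(M_{-j}\Gamma_{M_j})(c)=\sum_{\xi\in\Xi}\sum_j(M\psi-M_{-j}\psi)(c-\xi|c|)\le C\ell^2\|c_+\|_1+C\ell L^{-2}\|c\|_1.$$
Use positivity of $M_{-j}$ and integrate over $[1/L,1-1/L]$, which contributes a factor of at most $2\ell$. On the two remaining intervals, the derivative has absolute value at most $r\|c\|_1$. ∎

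#### Weak markers

**Lemma 4.** *If a set $B$ of weak markers satisfies $\sum_{i\in B}h_i\le W$, then $\Delta(DE_B,F(1_B)^K)\le C\zeta$.*

*Proof.* Use the norm $\|\varphi\|=\sup|\varphi(c)|/\|c\|_1$ and the associated operator norm. With $Z$ standard normal in $\mathbb R^m$, let
$$(G\varphi)(c)=\mathbb E\,\varphi\big(c\circ e^{\zeta Z-\zeta^2/2}\big).$$
This contraction commutes with all experiments, and $\|G^2\psi-\psi\|\le C\zeta$. Put $V_i=DE_i-D$. We first show that
$$\|V_iG\|\le Ch_i/\zeta^2.\tag{9}$$

Since $D$ splits $c$ into its blocks, it suffices to treat $c$ supported in one block. Let $\bar P$ be the average of $P_{i,z}$ over that block, and put $q_z=P_{i,z}/\bar P\in[0,m]$ there. Under $\bar P$, the vector $q$ has mean $\mathbf 1$, and $\mathbb E\|q-\mathbf 1\|_2^2\le Ch_i$.

For $\|\varphi\|=\|c\|_1=1$, the function $q\mapsto G\varphi(c\circ q)$ is bounded by $m$. Differentiating the Gaussian density bounds its first two derivatives by $C\zeta^{-2}$ when all $q_z\in[1/2,3/2]$. Its first-order Taylor remainder at $\mathbf 1$ is thus at most $C\zeta^{-2}\|q-\mathbf 1\|_2^2$ throughout the range of $q$. Taking expectations proves (9).

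Write $F(1_B)=D+V$, and consider the experiments
$$M(t)=(D+tV)^K\prod_{i\in B}\big(D+(1-t)V_i\big).$$
In each term of $M'(t)$, restore the omitted factor. The resulting error is $V^2$ or $V_i^2$ times a contraction. Hence
$$\Delta(DE_B,F(1_B)^K)\le C\zeta+\Big\|\Big(KV-\sum_{i\in B}V_i\Big)G^2\Big\|+K\|VG\|^2+\sum_{i\in B}\|V_iG\|^2.\tag{10}$$
The identity $DE_i^n-D=\sum_{j<n}V_iE_i^j$ gives
$$\|(DE_i^n-D)G\|\le n\|V_iG\|,\qquad \Big\|\Big(\frac{DE_i^n-D}{n}-V_i\Big)G^2\Big\|\le n\|V_iG\|^2.$$
Now use (9), $n_ih_i\le\tau_0$ and $K\ge2W/\tau_0$. Each of the last three terms of (10) is at most $CW\tau_0/\zeta^4=C\zeta$. ∎

#### Proof of Theorem 1

Fix $S$ and put $H_S=\sum_{i\in S}H_i$. One of the intervals $(R_j,R_{j+1}]$, $0\le j\le m^2$, contains no value $H_S(z,y)$. Take $R=R_j$.

By (4) and the triangle inequality, $H_S(z,y)\le4H_S(z,z')+4H_S(z',y)$. Since $R_{j+1}\ge8R$, the relation $H_S(z,y)\le R$ is an equivalence relation. Consider the iteration with this scale and partition.

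We have $\sum_{i\in S}h_i\le W$. Thus the strong part $A$ of $S$ has at most $K'$ markers. For classes in different blocks, the weak part $B$ satisfies
$$\sum_{i\in B}H_i(z,y)\ge R_{j+1}-K'\ge R+N_0.$$

*The strong part.* Split the index range recursively into a binary tree of depth $\lceil\log_2K'\rceil$, so that each leaf contains at most one marker of $A$. Assign to each leaf its part of $A$.

At a parent, the rounded experiment of the union of the two assigned panels is attached to some template, by Lemma 1. Assign to the parent the panel retained for that template. The cost does not increase. By Lemma 3, all replacements at one level together change the experiment by at most $C\varepsilon/\ell+C\varepsilon/K'$ in $\Delta_\alpha$. Summing over levels, the root panel $A'$ satisfies $w(A')\le w(A)$ and $\Delta_\alpha(E_A,E_{A'})\le C\varepsilon$.

*The weak part.* By Lemma 1, $1_B$ is feasible for one of the linear programs. Let $x$ be the optimal vertex found for it, and let $B'$ be the returned panel. Then $w(B')\le w(B)$, and Lemma 3 gives
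$$\Delta_\alpha\big(F(1_B)^K,F(x)^K\big)\le C\varepsilon.$$
Apart from $0\le x_i\le1$, the constraints depend on at most $N_0$ linear forms. So $x$ has at most $N_0$ fractional coordinates, and
$$\Delta\big(F(x)^K,F(1_{B'})^K\big)\le2N_0\tau/\tau_0=\zeta.$$
Applying Lemma 4 to $B$ and $B'$ yields $\Delta_\alpha(DE_B,DE_{B'})\le C\varepsilon$.

It remains to remove $D$. Both panels have $\sum H_i(z,y)\ge R$ across blocks. For $\|c\|_1=1$ and an outcome vector $v$, choose $y$ maximizing $|c_y|v_y$. Revealing the block increases the contribution of this outcome by at most
$$2\sum_{z\notin\mathrm{block}(y)}|c_z|v_z\le2\sum_{z\notin\mathrm{block}(y)}\sqrt{v_zv_y}.$$
Summing over outcomes and using (4), we obtain $\Delta(E_B,DE_B)\le2m^2e^{-R}\le C\zeta$. The same holds for $B'$.

The listed panel $S'=A'\cup B'$ therefore satisfies $w(S')\le w(S)$ and $\Delta_\alpha(E_S,E_{S'})\le C\varepsilon$. Equation (2) completes the proof. ∎

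#### Proof of Corollary 1

Apply Theorem 1 with $\alpha=\varepsilon\alpha_2$. At most a fraction $\varepsilon$ of $[\alpha_1,\alpha_2]$ lies below $\alpha$. Round the experiment of each affordable listed panel to $\Delta$-accuracy $\alpha\varepsilon$, and compute its pAUC by sorting likelihood ratios. By (2), the panel with the largest computed value loses at most $C\varepsilon(\alpha_2-\alpha_1)$. Rescale $\varepsilon$. ∎

#### Proof of Corollary 2

An empirical distribution $\widetilde P$ on $r$ points satisfies $\Pr\{\mathrm{KL}(\widetilde P\|P)>t\}\le(n+1)^re^{-nt}$ [21]. Let $\eta$ be the square root in the statement. By a union bound, additivity of KL and Pinsker's inequality, the following holds with probability at least $1-\beta$. For every panel of size at most $k$, the fitted $g_0$ and $g_1$ are within total variation $\eta$ of the true ones.

The FPR and TPR of any test then change by at most $\eta$, so the pAUC of any score changes by at most $2\eta$. Apply this to the true optimal score and to the selected score, and use Corollary 1. ∎

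### Additional file 3: Proof of Theorem 2

Put $d=m-1$, $\mathcal A=[2,3]^d$ and $\mathcal B=[1/8,7/8]^d$. For signed measures on these cubes, define
$$T(\mu,\nu)=\iint(\langle x,y\rangle/d-1)_+\,d\mu(x)\,d\nu(y).$$
A *hinge* is a function $(\langle c,x\rangle-t)_+$ with $c\ge0$, $\|c\|_1=1$ and $t\ge0$. Let $n$ be a large perfect square and put $\sigma=n^{-(d+3)/2}$. Note that $\sigma^{-\theta}=n^d$.

#### Encoding inner products

**Lemma 5.** *In time polynomial in $n$, one can construct probability measures $\lambda_A,\lambda_B$ and signed measures $\mu^j,\nu^j$ on $\mathcal A,\mathcal B$ respectively, all rational and finitely supported, where $1\le j\le N$ and $n^d/2\le N\le n^d$. They have the following properties.*

1. *Every $\mu^j$ and $\nu^j$ annihilates affine functions.*
2. *$T(\mu^j,\lambda_B)=T(\lambda_A,\nu^j)=0$ and $T(\mu^j,\nu^l)=\sigma n^{-d}1\{j=l\}$.*
3. *$\sum_j\mu^j(\{x\})^2\le C\lambda_A(\{x\})^2$ at every point, and $\sum_j(\int h\,d\mu^j)^2\le C\sigma^2$ for every hinge $h$. The same bounds hold for $\nu^j$ and $\lambda_B$.*

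*Proof.* Let $X=\{2+j/n:0\le j<n\}^d$, with uniform distribution $\lambda_A$. Let $Y$ be a uniform grid in $\mathcal B$ with spacing of order $n^{-d-4}$. Norms and inner products refer to the uniform probability measures. Write $(Tf)(y)=T(f\lambda_A,\delta_y)$, where $\delta_y$ is a point mass. We claim that
$$\|Tf\|\ge\sigma\|f\|/C\quad\text{if $f$ is orthogonal to affine functions.}\tag{11}$$

Put $\mu=f\lambda_A$. Let $\Omega$ be the set of positive unit vectors whose coordinates have ratios at most $3/2$. For $u\in\Omega$, the function
$$F_u(s)=\int(\langle x,u\rangle-s)_+\,d\mu(x)$$
vanishes outside $[2\|u\|_1,3\|u\|_1]$. On this interval, $y=(d/s)u$ lies in $\mathcal B$ and $Tf(y)=F_u(s)/s$.

The second derivative of $F_u$ is the projection of $\mu$ on $u$. With $\widetilde\mu$ denoting the Fourier transform, polar coordinates and Plancherel's identity give
$$\int_{\mathcal B}(Tf)^2\,dy\ \gtrsim\ \int_\Omega\int F_u(s)^2\,ds\,du\ \gtrsim\ \int_{\mathbb R_+\Omega}|\widetilde\mu(\omega)|^2|\omega|^{-d-3}\,d\omega.$$
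The cone contains the cube $2\pi n[2,3]^d$, which is a period cell of $\widetilde\mu$. The integral of $|\widetilde\mu|^2$ over this cube is $(2\pi)^d\|f\|^2$. So the last expression is at least $\sigma^2\|f\|^2/C$. Since $Tf$ has size and Lipschitz constant $O(\|f\|)$, passing to $Y$ causes error $O(n^{-d-4}\|f\|^2)$. This proves (11).

Partition each cube into at most $n^d/(8m)$ cubical cells of side $O(1/n)$. Let $\mathcal S_0$ consist of those $f$ for which both $f$ and $Tf$ are orthogonal to all cellwise affine functions. Its dimension is at least $3n^d/4$.

Let $\chi(y)$ be the average of $e(y)^2$ over an orthonormal basis of $T\mathcal S_0$. It has mean 1. It is also rational, being a rational multiple of the diagonal of a rational projection. Let $\lambda_B$ have density $(1+\chi)/2$ on $Y$.

Define $\mathcal S\subset\mathcal S_0$ by the further conditions $\langle Tf,1+\chi\rangle=\langle Tf,T1\rangle=0$. Its dimension $N$ is at least $n^d/2$. Choose a rational orthogonal basis $e_1,\dots,e_N$ of $T\mathcal S$ with norms in $[1/2,1]$. Define $f_j\in\mathcal S$ by $Tf_j=\sigma e_j/\|e_j\|^2$. Let $\mu^j$ and $\nu^j$ have densities $n^{-d/2}f_j$ and $n^{-d/2}e_j$ with respect to the uniform measures. Properties 1 and 2 follow.

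By (11), $\|\sum s_jf_j\|\le C\|s\|_2$. Hence $\sum_j\langle h,f_j\rangle^2\le C\|h\|^2$ for every $h$, and likewise for the $e_j$. Point indicators give $\sum_jf_j(x)^2\le Cn^d$. On the other side,
$$\sum_je_j(y)^2\le n^d\chi(y)\le n^d\{(1+\chi(y))/2\}^2.$$
These are the pointwise bounds.

Finally, a hinge is affine on every cell that its hyperplane misses. The other cells have total measure $O(1/n)$, and on them the hinge is $O(1/n)$. Its squared distance from the cellwise affine functions is therefore $O(n^{-3})$. The corresponding sums in property 3 are $O(n^{-d-3})$, as required. ∎

#### The combinatorial problem

We use the sparsification lemma [17] and the quasilinear PCP theorem [22]. Under ETH they give constants $\gamma_0,C_0>0$ with the following property. No algorithm running in time $2^{M/\log^{C_0}M}$ distinguishes satisfiable 3-CNF formulas with $M$ clauses from those in which at most $(1-\gamma_0)M$ clauses can be satisfied.

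Put $k=2\lceil\log^{C_0+1}M\rceil$. Divide the clauses evenly into $k/2$ groups, and the variables evenly into another $k/2$ groups. Each candidate marker $i$ belongs to one group and has two vectors $s_i,t_i$. Their first $3M$ coordinates correspond to occurrences of literals.

- A clause group has one candidate for each choice of one literal per clause. Here $s_i$ indicates the chosen occurrences, and $t_i=0$.
- A variable group has one candidate for each assignment to its variables. Here $t_i$ indicates the occurrences made true, and $s_i=0$.

Give each group $k^2M$ further coordinates. On these, its own candidates have $s_i=1$ and $t_i=-1$, and all others have zeros. There are $k2^{O(M/k)}$ candidates.

For a panel of size $k$, put
$$Z(S)=\sum_{i\ne i'\in S}\langle s_i,t_{i'}\rangle.$$
If a group is repeated, then $Z(S)\le k^2M-2k^2M<0$. Otherwise $Z(S)$ counts the clauses whose chosen literal is true. Thus the maximum of $Z$ is $M$ in the satisfiable case, and at most $(1-\gamma_0)M$ in the other.

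#### The markers

Apply Lemma 5 with the least square $n$ such that $n^d\ge2(3+k^3)M$, and pad the vectors with zeros. For signs $r_j\in\{\pm1\}$ and an integer $\beta$ of order $\sqrt{\log n}$, put
$$\mu_i=\beta^{-1}\sum_jr_js_{ij}\mu^j,\qquad \nu_i=\beta^{-1}\sum_jr_jt_{ij}\nu^j.$$
Then $T(\mu_i,\nu_{i'})=\sigma n^{-d}\beta^{-2}\langle s_i,t_{i'}\rangle$.

Retain a candidate only if $|\mu_i|\le\lambda_A$, $|\nu_i|\le\lambda_B$, and both measures have integrals of absolute value at most $\sigma$ on a fixed $\sigma$-net of hinges in the supremum norm. Such a net has polynomial size. For a retained candidate, all hinge integrals have absolute value at most $2\sigma$.

Let the signs range over a $2q$-wise independent family, with $q$ a sufficiently large multiple of $\log n$. The family has $n^{O(\log n)}$ members. The $2q$-th moment bound gives
$$\Pr\Big\{\Big|\sum_j r_jy_j\Big|>e\sqrt{2q}\,\|y\|_2\Big\}\le e^{-2q}.$$
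Take $\beta$ to be a sufficiently large multiple of $\sqrt q$. By property 3 and a union bound, any prescribed $k$ candidates are all retained for some member of the family.

Let $\delta_B\le1/16$ be chosen below, and put $\delta_A=\delta_B^2$ and $\gamma=\delta_A+\delta_B$. In controls, a retained marker has distribution
$$\pi_i=(1-\gamma)\delta_{\mathbf 1}+\delta_A(\lambda_A+\mu_i)+\delta_B(\lambda_B+\nu_i).$$
In case subtype $z\in\{1,\dots,d\}$, outcome $x$ has probability $x_z\pi_i(\{x\})$. These probabilities sum to at most $1+2\delta_A-\delta_B/8\le1$. The remaining mass goes to an outcome impossible in controls. By property 1, this mass does not depend on $i$.

#### The pAUC of a panel

Let $|S|=k$, and let $\Lambda$ be the mean coordinate of the coordinatewise product of the outcomes. The sum in Equation (1) is
$$J_S(t)=\text{constant}+\mathbb E_{\mathrm{control}}(\Lambda-t)_+,$$
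where the constant does not depend on $S$. Use the subscript 0 for $k$ unperturbed markers, which have the same constant.

Expand the expectation according to which markers take values in $\mathcal A$ and in $\mathcal B$. Patterns with $j$ and $j'$ such markers have total weight at most $(k\delta_A)^j(k\delta_B)^{j'}$. Remove their perturbations one at a time. Conditional on the other outcomes, the integrand is a hinge multiplied by at most $3^j$. So each conditional expectation changes by at most $2\sigma(j+j')3^j$.

For $t\ge1$, patterns with $j=0$ contribute nothing. When $k\delta_B$ is small, it follows that
$$\sup_{t\ge1}|J_S(t)-J_0(t)|\le Ck\delta_A\sigma.\tag{12}$$
At $t=1$, patterns with $j'=0$ are unchanged, since the integrand is affine in each outcome. Property 2 evaluates the patterns with $j=j'=1$. Bounding the rest gives
$$J_S(1)-J_0(1)=\delta_A\delta_B\sigma\Big\{\frac{(1-\gamma)^{k-2}}{n^d\beta^2}Z(S)+O(k^3\delta_B)\Big\}.\tag{13}$$

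In controls, $\Pr(\Lambda>1)\le k\delta_A$ and $\Pr(\Lambda=1)\ge1-k\gamma$. Suppose that $k\gamma\le1-\alpha_2$. Then the minimum in (1) is attained at some $t\ge1$ for $u\le\alpha_2$, and at $t=1$ for $k\delta_A\le u\le\alpha_2$. By (12), the range below $k\delta_A$ contributes an error $O(k^2\delta_A^2\sigma)$. Hence, with constants now also depending on the fixed FPR range,
$$\frac{\mathrm{pAUC}(S)-\mathrm{pAUC}_0}{\alpha_2-\alpha_1}=\delta_A\delta_B\sigma\Big\{\frac{(1-\gamma)^{k-2}}{n^d\beta^2}Z(S)+O(k^3\delta_B)\Big\}.\tag{14}$$

#### Completion of the proof

We have $n^d=O(k^3M)$. Take $\delta_B$ to be a sufficiently small constant multiple of $k^{-6}\beta^{-2}$. The smallness conditions above then hold for large $M$. By (14), a panel with $Z=M$ exceeds every panel with $Z\le(1-\gamma_0)M$ in pAUC by more than $\varepsilon(\alpha_2-\alpha_1)$, for some $\varepsilon=\sigma/\log^{O(1)}M$.

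Run the supposed algorithm with budget $k$ for every choice of signs that retains at least $k$ markers. Pad each returned panel to size $k$, which cannot lower its pAUC. Accept if one of these panels has $Z>(1-\gamma_0)M$. This accepts every satisfiable formula and rejects every formula of the other kind.

The input length and the number of runs are both $2^{O(M/k)}$. Moreover,
$$\varepsilon^{-\theta}=n^d\log^{O(1)}M=M\log^{O(1)}M,$$
and $\log(1/\varepsilon)$ has order $\log M$. If $C'$ is large enough, the total time is $2^{O(M/\log^{C_0+1}M)}$. This contradicts ETH. ∎
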